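\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Gr}{\Gamma_{\!\rho}}

\title{Causal Optimal-Transport Attention:\\ Sharp Rates and the Prior under Dependent Content}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal optimal-transport (OT) attention balances each key against the attention it has received so far. Lian showed that it dilutes under bounded scores and found its positional prior for constant and i.i.d.\ scores. We prove that the same prior arises whenever the queries and keys are bounded and have limiting empirical distributions. This includes stationary inputs with rotary encodings. The attention matrix then factors into the prior and the solution of a non-causal transport problem, uniformly in the number of iterations. The proof rests on a new convergence theorem: the causal iteration contracts relative entropy, and under bounded scores it converges entrywise at a geometric rate independent of the context length. We also determine the worst-case mass of a recent window, up to a factor depending only on the balancing strength. With constant scores, we show that the prior is approached at the exact rate $(\log t)/t$ and compute the coefficient.
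\end{abstract}

\section{Introduction}

Sinkhorn attention normalizes the columns of the attention matrix as well as its rows~\cite{sander}. In a causal model a column sum may include only the rows already seen. Lian~\cite{lian} combined such prefix sums, following Foss~\cite{foss}, with the damped column step of unbalanced OT~\cite{chizat}. The resulting operator has a balancing strength $\rho\in(0,1)$, and Lian proved two main results about its fixed point $P$.

The first is dilution. If the scores are bounded by $B$, the last $L$ keys receive at most $L(e^{2B}/t)^{1-\rho}$ of the attention of query $t$ \cite[Thm.~5]{lian}. The second is the limit shape. With constant scores,
\begin{equation}\label{eq:f}
 tP_{t,\lfloor st\rfloor}\longrightarrow f(s)=\frac{(\log 1/s)^{-\rho}}{\Gamma(1-\rho)}
\end{equation}
locally uniformly in $s\in(0,1)$ \cite[Thm.~7]{lian}. There are separate extensions to a fixed number of iterations with constant scores, and to the fixed point with i.i.d.\ scores \cite[Thm.~9, Prop.~10]{lian}.

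Dot-product scores are generally not i.i.d., even for independent tokens, because all scores in a column share a key. A key can therefore attract every query, which is the situation that column balancing is meant to correct. Lian lists the restriction on the scores as a limitation, along with three others: the dilution bound may be far from tight, \eqref{eq:f} has no rate, and no bound on the number of iterations is known that is uniform in the length. We address all four.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Sharp dilution.} For all bounded scores, all $L\le t$ and every iterate after the first, the window mass has order $(L/t)^{1-\rho}$ (Theorem~\ref{thm:dilution}). At the fixed point we find its worst-case dependence on $B$ for $L=o(t)$ (Proposition~\ref{prop:worst}).
\item \textbf{Exact rate.} The relative error in~\eqref{eq:f} is asymptotic to $\bigl(\frac\rho2+\frac{\rho^2}{2\log(1/s)}\bigr)\frac{\log t}{t}$ (Theorem~\ref{thm:rate}).
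\item \textbf{Convergence uniform in length.} For arbitrary scores, each iteration multiplies the relative entropy from the fixed point by at most $\rho$. For bounded scores and any $\theta\in(\rho,1)$, every entry of the $k$-th iterate has relative error $O(\theta^k)$, at all lengths simultaneously (Theorem~\ref{thm:iters}).
\item \textbf{Dependent content.} Our main result is
\[
 tP_{tj}=\pi(x_t,y_j)\,f(j/t)+o(1)
\]
for $j/t$ bounded away from $0$ and $1$. Here $x_t$ is the query, $y_j$ is the key, and $\pi$ is the density of the non-causal unbalanced OT plan between their limiting distributions (Theorem~\ref{thm:content}). No independence or mixing of the tokens is assumed. The theorem contains Lian's three versions of~\eqref{eq:f}.
\end{enumerate}

\paragraph{Scope.}
The results concern the attention weights of one head at a fixed $\rho\in(0,1)$. We report no experiments.

\section{Background: the causal transport operator}

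\paragraph{The iteration.}
Let $S_{tj}$, $1\le j\le t$, be real scores with the temperature absorbed, and let $K_{tj}=e^{S_{tj}}$. From $v^{(1)}\equiv1$, the operator of~\cite{lian} computes
\begin{equation}\label{eq:iter}
 P^{(k)}_{tj}=u^{(k)}_tK_{tj}v^{(k)}_{tj},\qquad
 M^{(k)}_{tj}=\sum_{i=j}^tP^{(k)}_{ij},\qquad
 v^{(k+1)}_{tj}=\bigl(v^{(k)}_{tj}/M^{(k)}_{tj}\bigr)^\rho,
\end{equation}
where $u^{(k)}_t$ makes row $t$ sum to one. Thus $P^{(1)}$ is softmax. No row depends on a later one, so we work with infinite triangular arrays and regard a finite context as a prefix.

\paragraph{The fixed point.}
Put $\gamma=\rho/(1-\rho)$. We use two results of Lian \cite[Lemmas~2 and~3]{lian}. First, \eqref{eq:iter} converges in each entry to the unique solution of
\begin{equation}\label{eq:fp}
 P_{tj}=\lambda_tK_{tj}M_{tj}^{-\gamma},\qquad M_{tj}=\sum_{i=j}^tP_{ij},\qquad\sum_{j\le t}P_{tj}=1,\tag{FP}
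\end{equation}
with $u^{(k)}\to\lambda$ and $v^{(k)}\to v=M^{-\gamma}$. The index $k=\infty$ refers to this solution. Second,
\begin{equation}\label{eq:sandwich}
 \sum_{i=j}^t\lambda_iK_{ij}\le M_{tj}^{1+\gamma}\le(1+\gamma)\sum_{i=j}^t\lambda_iK_{ij}.
\end{equation}

\section{The implicit prior of causal OT attention}\label{sec:prior}

We begin with arbitrary bounded scores, then refine the constant-score limit, and finally treat iterations and content. Appendix~\ref{app:proofs} contains the proofs. Write
\[
 R=e^{2B},\qquad\Gr=\Gamma(1-\rho),\qquad h_{tj}=\sum_{i=j}^t\frac1i,\qquad
 N^{(k)}_t(L)=\sum_{t-L<j\le t}P^{(k)}_{tj}.
\]
An estimate holds \emph{in the bulk} if, for every $\delta\in(0,\frac12)$, it holds uniformly over $\delta t\le j\le(1-\delta)t$ as $t\to\infty$.

\subsection{Dilution}

\begin{restatable}[Two-sided dilution]{theorem}{dilution}\label{thm:dilution}
Let $|S|\le B$ and $C_B=R^{1+\gamma}\Gr^{\gamma}$. There is $c_B>0$, depending only on $\rho$ and $B$, such that for all $2\le k\le\infty$ and $1\le j,L\le t$,
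\[
 c_Bh_{tj}^{-\rho}\le tP^{(k)}_{tj}\le C_Bh_{tj}^{-\rho},\qquad
 c_B\Bigl(\frac Lt\Bigr)^{1-\rho}\le N^{(k)}_t(L)\le\frac{C_B}{1-\rho}\Bigl(\frac Lt\Bigr)^{1-\rho}.
\]
The last upper bound holds for any set of $L$ keys.
\end{restatable}

A window therefore loses its mass if and only if $L=o(t)$, whereas the bound of \cite[Thm.~5]{lian} vanishes only for $L=o(t^{1-\rho})$. For $k=\infty$, entrywise bounds of this form can also be assembled from Lian's appendix. That appendix treats finite $k$ only for constant scores, with constants depending on $k$. We will need the uniformity in $k$ to prove Theorem~\ref{thm:iters}.

For short windows the dependence on $B$ can be made sharp as well.

\begin{restatable}[Worst-case window mass]{proposition}{worstcase}\label{prop:worst}
Fix $B\ge0$, let $1\le L=L_t=o(t)$, and put
\[
 \Phi_t=t^{-(1-\rho)}\min\bigl\{LR^{1-\rho},\ L^{1-\rho}R^{1+\rho}\bigr\}.
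\]
There is $c_\rho>0$, depending only on $\rho$, such that
\[
 (c_\rho-o(1))\,\Phi_t\le\sup_{|S|\le B}N^{(\infty)}_t(L)\le\frac{1+o(1)}{1-\rho}\,\Phi_t.
\]
\end{restatable}

The first term of the minimum is Lian's bound. It has the right order up to $L=e^{4B}$, and the second term takes over beyond that.

\subsection{The scaling limit with constant scores}

Let $a^*=1/(\Gr\,\Gamma(2-\rho)^\gamma)$, the limit of $t\lambda_t$ found in \cite[Thm.~6]{lian}. Define effective distances $\sigma_d>0$, $d\ge0$, by
\[
 \sigma_{-1}=0,\qquad\sigma_d^{1-\rho}-\sigma_{d-1}^{1-\rho}=(1-\rho)\sigma_d^{-\rho}.
\]
They reparametrize the discrete profile of \cite[Thm.~8]{lian}. We show below that $\sigma_d=d-\frac\rho2\log(d+1)+O(1)$.

\begin{restatable}[Exact rate]{theorem}{exactrate}\label{thm:rate}
Let $K\equiv1$. As $t\to\infty$:
\begin{enumerate}
\item[(i)] $\displaystyle t\lambda_t=a^*\Bigl[1+\Bigl(\frac\rho2+o(1)\Bigr)\frac{\log t}t\Bigr]$;
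\item[(ii)] in the bulk,
$\displaystyle tP_{tj}=f(j/t)\Bigl[1+\Bigl(\frac\rho2+\frac{\rho^2}{2\log(t/j)}+o(1)\Bigr)\frac{\log t}t\Bigr]$;
\item[(iii)] for each $\delta\in(0,1)$, uniformly over $\delta t\le j\le t$,
$\displaystyle tP_{tj}=f\Bigl(1-\frac{\sigma_{t-j}}t\Bigr)\Bigl[1+O\Bigl(\frac{\log t}t\Bigr)\Bigr]$.
\end{enumerate}
\end{restatable}

Part (i) identifies the error that Lian measured numerically as roughly $t^{-0.9}$. Part (iii) covers the three distance scales of \cite[Thms.~7 and~8]{lian} with one formula and one error bound.

\subsection{Finite iterations}

Let $D_k(t)=\sum_{i\le t}\KL(P_{i\cdot}\,\|\,P^{(k)}_{i\cdot})$ be the total error of the first $t$ rows.

\begin{restatable}[Convergence uniform in length]{theorem}{iterations}\label{thm:iters}
(i) For arbitrary scores and all $k,t\ge1$,
\[
 D_{k+1}(t)\le\rho D_k(t),\qquad D_1(t)\le\gamma t(1+\log t).
\]
(ii) For every $B$ and $\theta\in(\rho,1)$ there is $C=C(\rho,B,\theta)$ such that $|S|\le B$ implies
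\[
 \sup_{1\le j\le t<\infty}\bigl|\log P^{(k)}_{tj}-\log P_{tj}\bigr|\le C\theta^k\qquad(k\ge2).
\]
\end{restatable}

Under bounded scores, $O(\log(1/\epsilon))$ iterations thus give relative accuracy $\epsilon$ in every weight, however long the context. No $\theta<\rho$ works for all $B$ (Remark~\ref{rem:optimal}).

Without a mask, the previous column scaling cancels from $v/M$, and a sup-norm contraction follows directly. In~\eqref{eq:iter} the scaling varies down each column and does not cancel. We use instead that $P_{tj}/M_{tj}$ is a reversed hazard rate of column $j$, and that relative entropy decomposes over hazard rates.

\subsection{Content}

Let $X,Y$ be compact metric spaces and let $\kappa:X\times Y\to(0,\infty)$ be continuous. The main example is $\kappa(x,y)=e^{\langle x,y\rangle}$ on two balls. Fix queries $x_t\in X$ and keys $y_j\in Y$ such that
\begin{equation}\label{eq:emp}
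 \frac1n\sum_{t\le n}\delta_{x_t}\to\alpha,\qquad\frac1n\sum_{j\le n}\delta_{y_j}\to\beta\qquad\text{weakly}.
\end{equation}
The non-causal unbalanced Sinkhorn iteration between $\alpha$ and $\beta$ starts at $V^{(1)}=1$ and sets
\begin{equation}\label{eq:static}
 U^{(k)}(x)=\Bigl(\int\kappa(x,y)V^{(k)}(y)\,d\beta(y)\Bigr)^{-1},\quad
 V^{(k+1)}(y)=\Bigl(\int U^{(k)}(x)\kappa(x,y)\,d\alpha(x)\Bigr)^{-\rho}.
\end{equation}
The densities $\pi^{(k)}(x,y)=U^{(k)}(x)\kappa(x,y)V^{(k)}(y)$ converge uniformly to a limit $\pi=\pi^{(\infty)}$. The plan $\pi\,d\alpha\,d\beta$ is the unique maximizer of
\begin{equation}\label{eq:ot}
 \int\log\kappa\,d\Pi-\KL(\Pi\,\|\,\alpha\otimes\beta)-\gamma\KL(\Pi_Y\,\|\,\beta)\qquad\text{subject to }\Pi_X=\alpha,
\end{equation}
where $\Pi_X,\Pi_Y$ are the marginals. These facts are standard~\cite{chizat}, and we verify them in Appendix~\ref{app:content}.

\begin{restatable}[Factorization under dependent content]{theorem}{content}\label{thm:content}
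Assume~\eqref{eq:emp} and let $K_{tj}=\xi_{tj}\kappa(x_t,y_j)$. Here the $\xi_{tj}$ are independent, have mean one, and lie in a fixed compact subset of $(0,\infty)$; the choice $\xi\equiv1$ is allowed. Set
\[
 E^{(k)}_{tj}=tP^{(k)}_{tj}-\xi_{tj}\,\pi^{(k)}(x_t,y_j)\,f(j/t)\qquad(j<t).
\]
Almost surely,
\[
 \sup_{2\le k\le\infty}|E^{(k)}_{tj}|\to0\ \text{ in the bulk},\qquad
 \sup_{2\le k\le\infty}\frac1t\sum_{j<t}|E^{(k)}_{tj}|\to0.
\]
\end{restatable}

For $\xi\equiv1$ the statement is deterministic. When $X$ and $Y$ are single points, $\pi^{(k)}=1$, and we recover the shape limits of \cite[Thms.~7 and~9, Prop.~10]{lian}.

In the limit, the mask contributes the factor $f$, which is in place from the second iterate on. Later iterations act on the content as if there were no mask. The resulting content weights generally differ from those of softmax. For example, if $\kappa(x,y)=e^{b(y)}$, then~\eqref{eq:static} gives $\pi\propto e^{(1-\rho)b(y)}$. A score advantage that persists across queries is multiplied by $1-\rho$, while the independent factor $\xi_{tj}$ passes through unchanged.

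\begin{restatable}[Rotary encodings]{corollary}{rotary}\label{cor:rope}
Let $(\mathbf q_t)$ and $(\mathbf k_j)$ be bounded stationary sequences of random vectors, with any dependence between them. Let $O$ be an orthogonal matrix and $S_{tj}=\langle O^t\mathbf q_t,O^j\mathbf k_j\rangle$, as in RoPE~\cite{su}. Almost surely, Theorem~\ref{thm:content} applies with $x_t=O^t\mathbf q_t$, $y_j=O^j\mathbf k_j$, $\xi\equiv1$, and possibly random $\alpha,\beta$.
\end{restatable}

\section{Related work}

\paragraph{Attention as optimal transport.}
The closest work is Lian's~\cite{lian}, to which the operator, the shape $f$, the constant $a^*$ and the near-diagonal profile are due. Our induction over iterations in Theorem~\ref{thm:content} follows the plan of \cite[Thm.~9]{lian}. The additions are the averaging over dependent content and the exchange of the limits in $k$ and $t$. Forde~\cite{forde} uses damped prefix column reductions in a sparse, chunked architecture, which defines a different operator.

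\paragraph{Convergence of scaling algorithms.}
Geometric convergence of non-causal unbalanced and semi-relaxed Sinkhorn is known~\cite{chizat,fukunaga}, and L\'eger~\cite{leger} analyzes balanced Sinkhorn through relative entropy. These algorithms have one scaling per column. Our Lemma~\ref{lem:hazard} is a form of the chain rule for relative entropy. Its use here was suggested by Efron and Johnstone's expression of Fisher information through hazard rates~\cite{efron}.

\paragraph{Long-context limits.}
For softmax, dispersion under bounded logits is proved in~\cite{velickovic}, and ergodic limits of the output appear in~\cite{xu}. Castin et al.~\cite{castin} give mean-field formulations of Sinkhorn attention and of masked attention. Theorem~\ref{thm:content} derives a mean-field transport plan from prefix balancing.

\section{Discussion and conclusion}

The positional prior of causal OT attention survives dependence among the tokens, rotary encodings and truncation of the iteration. Its content factor is the solution of a single transport problem. Under bounded scores, the number of iterations needed for a given accuracy does not grow with the context.

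\paragraph{Theoretical limitations.}
Theorem~\ref{thm:content} has no rate in $t$, since~\eqref{eq:emp} assumes none. We do not prove that the hidden states of a deep trained network satisfy~\eqref{eq:emp}; Theorems~\ref{thm:dilution} and~\ref{thm:iters} do not need it. The constants in those two theorems can be large when $B$ is large or $\rho$ is near one. Only Theorem~\ref{thm:iters}(i) covers unbounded distance biases.

\appendix
\section{Proofs for Section~\ref{sec:prior}}\label{app:proofs}

\paragraph{Structure.}
Theorem~\ref{thm:dilution} supplies the a priori bounds for Proposition~\ref{prop:worst} and Theorem~\ref{thm:iters}. Theorem~\ref{thm:content} uses both of these theorems. The proof of Theorem~\ref{thm:rate} is a separate comparison argument. We write $\asymp$ for equality up to positive constant factors, and $C$ may change between occurrences.

\paragraph{Elementary facts.}
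\begin{itemize}
\item[(H1)] $\sum_{j\le t}h_{tj}^{-\rho}\le\Gr t$. By R\'enyi's classical representation, $h_{tj}$ is the mean of the $j$-th largest of $t$ independent standard exponential variables. Apply Jensen's inequality and sum over $j$, using $\int_0^\infty x^{-\rho}e^{-x}dx=\Gr$.
\item[(H2)] $h_{tj}^{1-\rho}\le\sum_{i=j}^th_{ij}^{-\rho}/i\le h_{tj}^{1-\rho}/(1-\rho)$. The left side uses $h_{ij}\le h_{tj}$. For the right side, the sum is a lower Riemann sum for $\int_0^{h_{tj}}x^{-\rho}dx$.
\item[(H3)] For a set $A$ of at most $L$ keys, $t^{-1}\sum_{j\in A}h_{tj}^{-\rho}\le(L/t)^{1-\rho}/(1-\rho)$, because $h_{tj}\ge(t-j+1)/t$. For the last $L$ keys the same quantity is at least $(L/t)^{1-\rho}$. This follows from Jensen's inequality and $\sum_{t-L<j\le t}h_{tj}=\sum_{t-L<i\le t}(i-t+L)/i\le L^2/t$.
\end{itemize}

\subsection{Bounded scores}\label{app:bounded}

Multiplying $K$ by a constant changes none of $P^{(k)},M^{(k)},v^{(k)}$. In this subsection we therefore assume $1\le K\le R$.

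\dilution*
\begin{proof}
Let $k$ be finite. Unrolling~\eqref{eq:iter} gives
\begin{equation}\label{eq:unroll}
 v^{(k)}_{tj}=\prod_{n=1}^{k-1}\bigl(M^{(n)}_{tj}\bigr)^{-\rho^{k-n}}.
\end{equation}
Since $\sum_{j\le t}M^{(n)}_{tj}=t$, the AM--GM inequality gives $\prod_jM^{(n)}_{tj}\le1$. Hence $\prod_jv^{(k)}_{tj}\ge1$. A second application gives $\sum_jv^{(k)}_{tj}\ge t$, so $u^{(k)}_t\le1/t$.

Put $a=(R\Gr)^{-(1+\gamma)}$. We show $u^{(k)}_t\ge a/t$ by induction on $k$. For $k=1$ it follows from $a\le1/R$. By~\eqref{eq:unroll}, $v^{(k)}_{ij}$ is nonincreasing in $i$, so the induction hypothesis gives
\[
 M^{(k)}_{tj}\ge v^{(k)}_{tj}\sum_{i=j}^tu^{(k)}_i\ge v^{(k)}_{tj}\,ah_{tj}.
\]
Thus $v^{(k+1)}_{tj}\le(ah_{tj})^{-\rho}$, and (H1) gives $1/u^{(k+1)}_t\le Ra^{-\rho}\Gr t=t/a$. This closes the induction. It also proves $tP^{(k)}_{tj}\le Ra^{-\rho}h_{tj}^{-\rho}=C_Bh_{tj}^{-\rho}$ for $k\ge2$.

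Let $A=C_B/(1-\rho)\ge R$. Then $M^{(1)}\le Ah$, and $M^{(n)}\le Ah^{1-\rho}$ for $n\ge2$ by (H2). For $k\ge2$,
\[
 \rho^{k-1}+(1-\rho)\sum_{n=2}^{k-1}\rho^{k-n}=\rho,\qquad\sum_{n=1}^{k-1}\rho^{k-n}\le\gamma.
\]
So~\eqref{eq:unroll} gives $v^{(k)}\ge A^{-\gamma}h^{-\rho}$, and we may take $c_B=aA^{-\gamma}$. All these bounds pass to $k=\infty$. The claims about sets of keys follow from (H3).
\end{proof}

Together with (H2), the proof shows that for $2\le k\le\infty$,
\begin{equation}\label{eq:apriori}
 u^{(k)}_t\asymp1/t,\qquad v^{(k)}_{tj}\asymp h_{tj}^{-\rho},\qquad M^{(k)}_{tj}\asymp h_{tj}^{1-\rho},
\end{equation}
with constants depending only on $\rho$ and $B$.

\worstcase*
\begin{proof}
Put $Z_i=\sum_{j\le i}v_{ij}$. Then $Z_i\ge i$ and $1/(RZ_i)\le\lambda_i\le1/Z_i$. All error terms below are uniform over the scores.

\emph{Upper bound.} As in~\cite{lian}, $P_{tj}^{1+\gamma}\le\lambda_tK_{tj}\le R/t$ gives the first term of the minimum. For the second, let $t-L<i\le t$ and fix $\vartheta\in(0,1)$. For $j\le(1-\vartheta)t$ and large $t$, \eqref{eq:apriori} bounds $M_{ij}$ away from zero and gives $M_{tj}-M_{ij}=O(L/t)$. So $v_{ij}\le(1+o(1))v_{tj}$ for these keys. By (H3), the other keys contribute at most $C\vartheta^{1-\rho}t\le C\vartheta^{1-\rho}Z_t$ to $Z_i$. Since $\vartheta$ is arbitrary, $Z_i\le(1+o(1))Z_t$. For $d<L$, \eqref{eq:sandwich} now gives $M_{t,t-d}^{1+\gamma}\ge(1-o(1))(d+1)/(RZ_t)$, and hence
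\[
 P_{t,t-d}\le(1+o(1))R^{1+\rho}Z_t^{-(1-\rho)}(d+1)^{-\rho}.
\]
Use $Z_t\ge t$ and sum over $d<L$.

\emph{Lower bound.} Call the keys $j>t-L$ recent and the others old. Take $K=1$ in rows $i\le t-L$. In rows $t-L<i<t$, take $K=R$ on old keys and $K=1$ on recent keys. In row $t$, exchange these two values.

By (H3), recent keys contribute $o(t)$ to each $Z_i$. Therefore $\lambda_i\le(1+o(1))/(Rt)$ for $t-L<i<t$. Also
\[
 1/\lambda_t\le Z_{t-L}+o(t)\le(\Gr^{1+\gamma}+o(1))\,t,
\]
where we applied the previous proof with $R=1$ to the first $t-L$ rows. For a recent key and large $t$, \eqref{eq:sandwich} gives $M_{t-1,j}\le\bar M:=(2(1+\gamma)L/(Rt))^{1-\rho}$. Thus $P_{tj}(\bar M+P_{tj})^\gamma\ge R\lambda_t$, which implies
\[
 P_{tj}\ge2^{-\gamma}\min\{(R\lambda_t)^{1-\rho},\ R\lambda_t\bar M^{-\gamma}\}\ge(c_\rho-o(1))\,\Phi_t/L.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

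\exactrate*

\emph{Strategy.} We run the column recursion with explicit trial normalizers and compute the resulting row sums. These sums cross one when a parameter of the trial crosses $\rho/2$. A comparison lemma then traps the true normalizers.

Let $G(y)=y^{1-\rho}/\Gamma(2-\rho)$, so that $f(s)=G'(\log1/s)$. For a positive sequence $w$, define $Y_{j-1,j}=0$ and
\begin{equation}\label{eq:Y}
 G(Y_{tj})-G(Y_{t-1,j})=w_tG'(Y_{tj})=:Q_{tj},\qquad\Sigma_t=\sum_{j\le t}Q_{tj}.
\end{equation}
The function $G-w_tG'$ increases from $-\infty$ to $\infty$. So $Y_{tj}$ is well defined, increasing in each of $w_j,\dots,w_t$, and homogeneous of degree one in them. The two expressions for $Q_{tj}$ show that it is strictly increasing in $w_t$ and nonincreasing in the earlier $w_i$. For $w^*=\lambda/a^*$, \eqref{eq:fp} gives $G(Y)=M$, $Q=P$ and $\Sigma_t=1$.

\begin{lemma}\label{lem:compare}
If $\Sigma_t\le1$ for all large $t$, there is $T$ with $w^*_t\ge w_{t+T}$ for all $t$. If $\Sigma_t\ge1$ for all large $t$, there is $T$ with $w^*_{t+T}\le w_t$ for all $t$.
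\end{lemma}
\begin{proof}
Suppose $\Sigma_t\le1$ for $t>T$. At a first $t$ with $w^*_t<w_{t+T}$, monotonicity would give $P_{tj}<Q_{t+T,j+T}$ for all $j\le t$. Summing gives $1<\Sigma_{t+T}$, a contradiction.

Suppose $\Sigma_t\ge1$ for $t>t_0$. Since $\lambda_t\le1/t$, we can choose $T$ with $w^*_{t+T}\le w_t$ for $t\le t_0$. A first failure at $t>t_0$ would give $P_{t+T,j+T}>Q_{tj}$ for all $j\le t$. Then row $t+T$ of $P$ would sum to more than one.
\end{proof}

Equation~\eqref{eq:Y} is equivalent to $Y_{t-1,j}=Y_{tj}(1-(1-\rho)w_t/Y_{tj})^{1+\gamma}$. Summing the increments gives
\begin{equation}\label{eq:deficit}
 Y_{tj}=\sum_{i=j}^tw_i-\Delta_{tj},\qquad\Delta_{tj}=\sum_{i=j}^tw_i\,\phi(w_i/Y_{ij}),
\end{equation}
where $\phi(x)=1-\int_0^1(1-(1-\rho)xs)^\gamma ds$ on $[0,1+\gamma]$. Evaluating the integral shows that $\phi$ is Lipschitz, that $0\le\phi\le\rho$, and that $\phi(x)=\rho x/2+O(x^2)$. In particular $Y_{tj}\ge(1-\rho)\sum_{i=j}^tw_i$.

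For $w\equiv1$ we have $Y_{j+d,j}=\sigma_d$. Hence $\sigma_d\asymp d+1$, $0<\sigma_d-\sigma_{d-1}\le1$, and
\[
 r_d:=d+1-\sigma_d=\sum_{n=0}^d\phi(1/\sigma_n)=O(\log(d+2)).
\]
It follows that $1/\sigma_n-1/(n+1)$ is summable, so
\begin{equation}\label{eq:rd}
 r_d=\tfrac\rho2\log(d+1)+O(1).
\end{equation}

Fix $b\in(0,1)$ and take the trial sequence
\[
 \tau_t=t+1-b\log(t+1),\qquad w_t=\log(\tau_t/\tau_{t-1}),\qquad\epsilon=b-\rho/2.
\]
It satisfies $w_t\asymp1/t$, $\tau_tw_t=1+O(1/t)$ and
\begin{equation}\label{eq:trial}
 tw_t=1+b\,(\log t)/t+O(1/t).
\end{equation}
Constants in the rest of this subsection may depend on $\rho$, $b$ and $\delta$.

\begin{lemma}\label{lem:columns}
For the trial sequence and large $t$,
\begin{align}
 Y_{tj}&=\log\frac{\tau_t}j+\epsilon\,\frac{\log j}j+O(1/j)&&(1\le j\le(1-\delta)t),\label{eq:far}\\
 Y_{tj}&=(1+O(1/t))\log\frac{\tau_t}{\tau_t-\sigma_{t-j}}&&(t/2<j\le t).\label{eq:near}
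\end{align}
\end{lemma}
\begin{proof}
For $0\le n\le j$ we have $|\log(w_{j+n}/w_j)|\le Cn/j$. Monotonicity and homogeneity give $Y_{j+n,j}=w_j\sigma_ne^{O(n/j)}$, so $w_{j+n}/Y_{j+n,j}=1/\sigma_n+O(1/j)$. Since $\phi(1/\sigma_n)=O(1/(n+1))$, the term $i=j+n$ of $\Delta_{tj}$ equals $w_j\phi(1/\sigma_n)+O(j^{-2})$. Thus
\begin{equation}\label{eq:young}
 \Delta_{j+d,j}=w_jr_d+O((d+1)/j^2)\qquad(0\le d\le j).
\end{equation}
For $i>2j$, $Y_{ij}$ is bounded away from zero, so these rows add only $\sum_{i>2j}O(i^{-2})=O(1/j)$. If $j\le(1-\delta)t$, then $\min(t-j,j)\asymp j$, and~\eqref{eq:rd} gives $\Delta_{tj}=\frac\rho2(\log j)/j+O(1/j)$. Moreover
\[
 \sum_{i=j}^tw_i=\log\frac{\tau_t}{\tau_{j-1}}=\log\frac{\tau_t}j+b\,\frac{\log j}j+O(1/j).
\]
This proves~\eqref{eq:far}.

For $j>t/2$ put $d=t-j$. Then $\tau_t-\sigma_d=\tau_{j-1}+r_d+O((d+1)/t)$. Using $r_d^2=O(d+1)$, $w_j=1/\tau_{j-1}+O(t^{-2})$ and~\eqref{eq:young}, we get
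\[
 \log\frac{\tau_t-\sigma_d}{\tau_{j-1}}=\Delta_{tj}+O((d+1)/t^2).
\]
So $Y_{tj}=\log(\tau_t/(\tau_t-\sigma_d))+O((d+1)/t^2)$. The logarithm has order $(d+1)/t$, which proves~\eqref{eq:near}.
\end{proof}

\begin{lemma}\label{lem:rowsum}
For the trial sequence, $\tau_t(\Sigma_t-1)=\epsilon\,G(\log t)+O(1)$.
\end{lemma}
\begin{proof}
Write $\tau=\tau_t$, $J=\lfloor t/2\rfloor$ and $\ell_j=\log(\tau/j)$.

\emph{Keys $j\le J$.} Here $\ell_j$ is bounded away from zero and $Y_{tj}\ge(1-\rho)\ell_j$. Taylor's formula and~\eqref{eq:far} give
\[
 G'(Y_{tj})=f(j/\tau)+\epsilon\,G''(\ell_j)\frac{\log j}j+O(\ell_j^{-1-\rho}/j).
\]
The errors sum to $O(1)$, as one sees on dyadic blocks. Since $f$ is monotone and bounded on $(0,J/\tau]$, the first terms sum to $\tau\int_0^{J/\tau}f+O(1)$. The function $G''(\log(\tau/x))(\log x)/x$ has derivative $O(x^{-2}\log(x+1))$ on $[1,J]$. Its sum therefore differs by $O(1)$ from its integral, which is
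\[
 \int_0^{\log J}y\,G''(\log\tau-y)\,dy=-f(J/\tau)\log J+G(\log\tau)-G(\ell_J).
\]
As $J/\tau=\frac12+O((\log t)/t)$, we obtain
\begin{equation}\label{eq:farsum}
 \sum_{j\le J}G'(Y_{tj})=\tau\int_0^{J/\tau}f+\epsilon\,G(\log t)-\epsilon f(\tfrac12)\log t+O(1).
\end{equation}

\emph{Keys $j>J$.} Let $d=t-j$. The recursion for $\sigma_d$ and the homogeneity of $G'$ give the exact identity $G'(\sigma_d/\tau)=\int_{\sigma_{d-1}}^{\sigma_d}G'(x/\tau)\,dx$. The ratio $f(1-x)/G'(x)$ extends to a smooth positive function on $[0,\frac23]$. With~\eqref{eq:near}, these facts yield
\[
 G'(Y_{tj})=(1+O(1/t))\,f(1-\sigma_d/\tau)=(1+O(1/t))\int_{\sigma_{d-1}}^{\sigma_d}f(1-x/\tau)\,dx.
\]
Sum over $0\le d\le t-J-1$. By~\eqref{eq:rd}, $\tau-\sigma_{t-J-1}=J-\epsilon\log t+O(1)$, so
\[
 \sum_{j>J}G'(Y_{tj})=\tau\int_{J/\tau}^1f+\epsilon f(\tfrac12)\log t+O(1).
\]
Add~\eqref{eq:farsum}, use $\int_0^1f=1$, and multiply by $\tau w_t=1+O(1/t)$.
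\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For $b\ne\rho/2$, Lemma~\ref{lem:rowsum} shows that $\Sigma_t-1$ eventually has the sign of $b-\rho/2$. A fixed shift of the index of $w$ changes~\eqref{eq:trial} by $O(1/t)$. By Lemma~\ref{lem:compare}, the lower limit of $(tw^*_t-1)\,t/\log t$ is therefore at least every $b\in(0,\rho/2)$, and its upper limit is at most every $b\in(\rho/2,1)$. This proves (i).

Now take $b=\rho/2$. By (i), $w^*_i/w_i=1+o((\log t)/t)$ uniformly over $\delta t\le i\le t$. Monotonicity and homogeneity of $Y$ give $P_{tj}=Q_{tj}(1+o((\log t)/t))$ for $j\ge\delta t$. In the bulk, \eqref{eq:far} reads
\[
 Y_{tj}=\log(t/j)-\tfrac\rho2(\log t)/t+O(1/t).
\]
Expanding $tQ_{tj}=tw_tG'(Y_{tj})$ gives (ii). Part (iii) follows from~\eqref{eq:near} and $\tau_t/t=1+O((\log t)/t)$ when $j>t/2$. For $\delta t\le j\le t/2$ it follows from (ii) and~\eqref{eq:rd}.
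\end{proof}

\subsection{Proof of Theorem~\ref{thm:iters}}

\iterations*

Let $\psi(x)=e^x-1-x\ge0$, and define the logarithmic errors
\[
 p^{(k)}=\log\frac{P^{(k)}}P,\qquad m^{(k)}=\log\frac{M^{(k)}}M,\qquad
 z^{(k)}=\log\frac{v^{(k)}}v,\qquad\omega^{(k)}=\log\frac{u^{(k)}}\lambda.
\]
Then $p^{(k)}_{tj}=\omega^{(k)}_t+z^{(k)}_{tj}$. Since $v=(v/M)^\rho$,
\begin{equation}\label{eq:errors}
 z^{(k+1)}=\rho(z^{(k)}-m^{(k)}),\qquad
 p^{(k+1)}_{tj}=\rho(p^{(k)}_{tj}-m^{(k)}_{tj})+\eta^{(k)}_t,
\end{equation}
where $\eta^{(k)}=\omega^{(k+1)}-\rho\omega^{(k)}$. Rows sum to one, so $D_k(t)=\sum_{j\le i\le t}P_{ij}\psi(p^{(k)}_{ij})$.

\begin{lemma}\label{lem:hazard}
For all $k$ and $j\le t$,
\[
 \sum_{i=j}^tP_{ij}\,\psi(p^{(k)}_{ij}-m^{(k)}_{ij})+M_{tj}\,\psi(m^{(k)}_{tj})\le\sum_{i=j}^tP_{ij}\,\psi(p^{(k)}_{ij}).
\]
\end{lemma}
\begin{proof}
Suppress $k$ and the column index. There is equality for $t=j$. For $i>j$ we have $M_i=M_{i-1}+P_i$ and $M_ie^{m_i}=M_{i-1}e^{m_{i-1}}+P_ie^{p_i}$. Hence
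\[
 P_i\psi(p_i)+M_{i-1}\psi(m_{i-1})-M_i\psi(m_i)=P_i\psi(p_i-m_i)+M_{i-1}\psi(m_{i-1}-m_i),
\]
because both sides equal $M_im_i-M_{i-1}m_{i-1}-P_ip_i$. Drop the last term and sum over $i$.
\end{proof}

\begin{proof}[Proof of (i)]
For any vector $x$, the function $\eta\mapsto\sum_jP_{ij}\psi(x_j+\eta)$ is minimal where $\sum_jP_{ij}e^{x_j+\eta}=1$. In~\eqref{eq:errors}, the normalization of row $i$ selects this value of $\eta^{(k)}_i$. Comparing with $\eta=0$ gives
\begin{equation}\label{eq:descent}
 D_{k+1}(t)\le\sum_{j\le i\le t}P_{ij}\,\psi\bigl(\rho(p^{(k)}_{ij}-m^{(k)}_{ij})\bigr).
\end{equation}
By convexity $\psi(\rho x)\le\rho\psi(x)$, so Lemma~\ref{lem:hazard} gives $D_{k+1}(t)\le\rho D_k(t)$.

By~\eqref{eq:fp}, $P^{(1)}_{ij}=P_{ij}M_{ij}^\gamma/\sum_lP_{il}M_{il}^\gamma\ge P_{ij}(M_{ij}/t)^\gamma$ for $i\le t$. In each column,
\[
 \sum_{i=j}^tP_{ij}\log\frac1{M_{ij}}\le\int_0^{M_{tj}}\log\frac1x\,dx\le1.
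\]
Hence $D_1(t)\le\gamma t\log t+\gamma t$.
\end{proof}

\begin{proof}[Proof of (ii)]
By~\eqref{eq:apriori}, all the logarithmic errors for $k\ge2$ lie in an interval depending only on $\rho$ and $B$. On any bounded interval, $\psi(x)\asymp x^2$ and $\sqrt\psi$ is Lipschitz.

Call $q\in(\rho,1)$ \emph{admissible} if there is $k_0\ge2$, depending only on $\rho,B,q$, such that $\psi(\rho x)\le q^2\psi(x)$ for every entry $x$ of $p^{(k)}-m^{(k)}$ with $k\ge k_0$. We first prove the assertion for $\theta\in(q,1)$, assuming that $q$ is admissible. Constants may depend on $\rho,B,q,\theta$. Define row and column errors
\[
 \zeta_k=\sup_t\sum_{j\le t}P_{tj}|z^{(k)}_{tj}|,\qquad
 \chi_k=\sup_{j\le t}\Bigl(\frac1{M_{tj}}\sum_{i=j}^tP_{ij}\psi(p^{(k)}_{ij})\Bigr)^{1/2}.
\]
Both are bounded. Lemma~\ref{lem:hazard} gives $\|m^{(k)}\|_\infty\le C\chi_k$. The identity $\exp(-\omega^{(k)}_t)=\sum_jP_{tj}\exp(z^{(k)}_{tj})$ gives $\|\omega^{(k)}\|_\infty\le C\zeta_k$. Let $k\ge k_0$.

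\emph{Rows.} By~\eqref{eq:descent}, admissibility and Lemma~\ref{lem:hazard}, $D_{k+1}(t)\le q^2D_k(t)$. Also $D_{k_0}(t)\le Ct$. Using the lemma once more,
\[
 \sum_{j\le t}M_{tj}\,(m^{(k)}_{tj})^2\le CD_k(t)\le Ctq^{2k}.
\]
Let $\vartheta\in(0,1)$. Where $h_{tj}\ge\vartheta$, \eqref{eq:apriori} gives $P_{tj}\le CM_{tj}/(\vartheta t)$. Fewer than $\vartheta t$ keys have $h_{tj}<\vartheta$, and their mass is at most $C\vartheta^{1-\rho}$. The Cauchy--Schwarz inequality on the first group now gives
\[
 \sum_jP_{tj}|m^{(k)}_{tj}|\le C\vartheta^{-1/2}q^k+C\vartheta^{1-\rho}\chi_k.
\]
By~\eqref{eq:errors},
\begin{equation}\label{eq:zeta}
 \zeta_{k+1}\le\rho\zeta_k+C\vartheta^{-1/2}q^k+C\vartheta^{1-\rho}\chi_k,
\end{equation}
with $C$ independent of $\vartheta$.

\emph{Columns.} By~\eqref{eq:errors} and admissibility,
\[
 \psi(p^{(k+1)}_{ij})^{1/2}\le q\,\psi(p^{(k)}_{ij}-m^{(k)}_{ij})^{1/2}+C\|\eta^{(k)}\|_\infty.
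\]
Take the $L^2$ norm over $j\le i\le t$ with probability weights $P_{ij}/M_{tj}$. Minkowski's inequality and Lemma~\ref{lem:hazard} give
\begin{equation}\label{eq:chi}
 \chi_{k+1}\le q\chi_k+C(\zeta_k+\zeta_{k+1}).
\end{equation}

\emph{Combining the two.} Let $A_n$ and $A'_n$ be the maxima of $\theta^{-k}\zeta_k$ and $\theta^{-k}\chi_k$ over $k_0\le k\le n$. From~\eqref{eq:zeta} and~\eqref{eq:chi},
\[
 (1-\rho/\theta)A_n\le C\vartheta^{-1/2}+C\vartheta^{1-\rho}A'_n,\qquad(1-q/\theta)A'_n\le C+CA_n.
\]
For a sufficiently small fixed $\vartheta$, these inequalities bound $A_n$ and $A'_n$ independently of $n$. Thus $\|m^{(k)}\|_\infty+\|\omega^{(k)}\|_\infty\le C\theta^k$. The first recursion in~\eqref{eq:errors} gives $\|z^{(k)}\|_\infty\le C\theta^k$, and so $\|p^{(k)}\|_\infty\le C\theta^k$. Enlarging $C$ covers $2\le k<k_0$.

\emph{Admissible values.} By convexity, $q=\sqrt\rho$ is admissible with $k_0=2$. The argument above then shows that $\|p^{(k)}-m^{(k)}\|_\infty\to0$ at a rate depending only on $\rho$ and $B$. Since $\psi(\rho x)/\psi(x)\to\rho^2$ as $x\to0$, every $q\in(\rho,1)$ is admissible. Given $\theta$, choose $q\in(\rho,\theta)$.
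\end{proof}

\begin{remark}\label{rem:optimal}
Take $K_{21}/K_{22}=1/R$ and put $s_k=P^{(k)}_{21}$. Then $s_1=1/(R+1)$ and
\[
 \frac{s_{k+1}}{1-s_{k+1}}=R^{\rho-1}\Bigl(\frac{s_k}{1+s_k}\Bigr)^\rho.
\]
The map is strictly increasing and $s_2<s_1$, so $s_k$ decreases strictly to $s=P_{21}\in(0,1/R)$. Differentiating at $s$ shows that the ratio of successive errors tends to $\rho(1-s)/(1+s)$. This tends to $\rho$ as $B\to\infty$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:content}}\label{app:content}

\content*

\emph{The non-causal problem.} In~\eqref{eq:static}, the map $\log V^{(k)}\mapsto\log U^{(k)}$ is $1$-Lipschitz in the sup norm, and $\log U^{(k)}\mapsto\log V^{(k+1)}$ is $\rho$-Lipschitz. So the scalings converge uniformly to positive continuous functions $U,V$. Put $\nu^{(k)}(y)=\int\pi^{(k)}(x,y)\,d\alpha(x)$. Then
\begin{equation}\label{eq:V}
 V^{(k+1)}=(V^{(k)}/\nu^{(k)})^\rho,
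\end{equation}
and in the limit $\pi=U\kappa\nu^{-\gamma}$. Let $\Pi^*=\pi\,d\alpha\,d\beta$. Substituting for $\log\kappa$ turns the objective~\eqref{eq:ot} into
\[
 -\int\log U\,d\alpha-\KL(\Pi\,\|\,\Pi^*)-\gamma\KL(\Pi_Y\,\|\,\Pi^*_Y),
\]
whose unique maximizer is $\Pi^*$.

\begin{lemma}\label{lem:average}
Let $F$ be continuous on $X\times Y$. Almost surely, for every compact interval $[a,b]$ as below and every continuous $g$ on it, uniformly in $c\in[a,b]$,
\begin{align*}
 \frac1t\sum_{at\le j\le ct}\xi_{tj}F(x_t,y_j)g(j/t)&=\int F(x_t,y)\,d\beta(y)\int_a^cg+o(1)&&(0<a<b<1,\ t\to\infty),\\
 \frac1j\sum_{aj\le i\le cj}\xi_{ij}F(x_i,y_j)g(i/j)&=\int F(x,y_j)\,d\alpha(x)\int_a^cg+o(1)&&(1<a<b,\ j\to\infty).
\end{align*}
\end{lemma}
\begin{proof}
The functions $F(x,\cdot)$ form a compact subset of $C(Y)$. So~\eqref{eq:emp} gives $n^{-1}\sum_{j\le n}F(x,y_j)\to\int F(x,y)\,d\beta(y)$ uniformly in $x$. Subtracting two partial sums proves the first claim for $\xi\equiv1$, $g=1$ and fixed $a,c$.

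Restoring $\xi$ adds $t^{-1}$ times a sum of $O(t)$ independent, bounded, centered variables. By Hoeffding's inequality and the Borel--Cantelli lemma, this tends to zero almost surely, simultaneously for all rational $a,c$. Since the summands are bounded, approximation on a finite rational grid gives all endpoints, uniformly. Approximating $g$ uniformly by step functions completes the proof. The second claim follows in the same way with queries and keys exchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:content}]
Fix an outcome for which Lemma~\ref{lem:average} holds for the countably many functions $\kappa V^{(k)}$ and $\pi^{(k)}$. The scores are bounded, so Theorems~\ref{thm:dilution} and~\ref{thm:iters} apply.

Let $\rho_1=0$ and $\rho_k=\rho$ for $k\ge2$. Write $\ell=\log(t/j)$ and $f_k(s)=(\log1/s)^{-\rho_k}/\Gamma(1-\rho_k)$. For all $k\ge1$,
\begin{equation}\label{eq:dom}
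 v^{(k)}_{tj}\le Ch_{tj}^{-\rho_k},\qquad M^{(k)}_{tj}\le Ch_{tj}^{1-\rho_k}.
\end{equation}
This is immediate for $k=1$ and is~\eqref{eq:apriori} otherwise. We show by induction on finite $k$ that there is $A_k>0$ with
\begin{equation}\label{eq:induction}
 v^{(k)}_{tj}=A_kV^{(k)}(y_j)\,\ell^{-\rho_k}+o(1)\qquad\text{in the bulk}.
\end{equation}
For $k=1$ this holds with $A_1=1$. Assume it for $k$.

\emph{Rows.} In $1/(tu^{(k)}_t)=t^{-1}\sum_jK_{tj}v^{(k)}_{tj}$, the keys outside $[\vartheta t,(1-\vartheta)t]$ contribute at most $C\vartheta^{1-\rho}+o(1)$, by~\eqref{eq:dom} and (H3). Apply~\eqref{eq:induction} and Lemma~\ref{lem:average} to the remaining keys. Letting $t\to\infty$ and then $\vartheta\to0$ gives
\[
 \frac1{tu^{(k)}_t}=\frac{A_k\Gamma(1-\rho_k)}{U^{(k)}(x_t)}+o(1).
\]
The main term is bounded away from zero. Hence
\begin{equation}\label{eq:shape}
 tP^{(k)}_{tj}=\xi_{tj}\pi^{(k)}(x_t,y_j)f_k(j/t)+o(1)\qquad\text{in the bulk}.
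\end{equation}

\emph{Columns.} Let $\delta t\le j\le(1-\delta)t$ and $0<\vartheta<\delta$. By~\eqref{eq:dom}, the rows $i<(1+\vartheta)j$ contribute at most $C\vartheta^{1-\rho}+o(1)$ to $M^{(k)}_{tj}$. In the other rows $j/i\in[\delta,1/(1+\vartheta)]$, so~\eqref{eq:shape} gives, uniformly,
\[
 jP^{(k)}_{ij}=\xi_{ij}\pi^{(k)}(x_i,y_j)\,g(i/j)+o(1),\qquad g(c)=f_k(1/c)/c.
\]
Apply Lemma~\ref{lem:average} on $[1+\vartheta,1/\delta]$ with $c=t/j$, and then let $\vartheta\to0$. Since $\int_1^{t/j}g=\ell^{1-\rho_k}/\Gamma(2-\rho_k)$,
\[
 M^{(k)}_{tj}=\nu^{(k)}(y_j)\,\frac{\ell^{1-\rho_k}}{\Gamma(2-\rho_k)}+o(1)\qquad\text{in the bulk}.
\]
Again the main term is bounded away from zero. Insert this and~\eqref{eq:induction} into~\eqref{eq:iter}. By~\eqref{eq:V}, we obtain~\eqref{eq:induction} for $k+1$ with $A_{k+1}=(A_k\Gamma(2-\rho_k))^\rho$. Thus~\eqref{eq:shape} holds for every finite $k$.

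\emph{Uniformity in $k$.} Fix $\theta\in(\rho,1)$ and a finite $n\ge2$. For $n\le k\le\infty$ and $\delta t\le j\le(1-\delta)t$, Theorems~\ref{thm:dilution} and~\ref{thm:iters}(ii) give
\[
 |E^{(k)}_{tj}-E^{(n)}_{tj}|\le C_\delta\Bigl(\theta^n+\sup_{l\ge n}\|\pi^{(l)}-\pi^{(n)}\|_\infty\Bigr).
\]
The right side does not depend on $t$ and vanishes as $n\to\infty$. Together with~\eqref{eq:shape} for $2\le k\le n$, this proves the first assertion.

For the second, consider the keys $j<t$ outside $[\delta t,(1-\delta)t]$. By Theorem~\ref{thm:dilution}, their mass under $P^{(k)}$ is at most $C\delta^{1-\rho}+o(1)$, uniformly in $k$. The same bound holds for their mass under $\xi\pi^{(k)}f/t$, because $\xi\pi^{(k)}$ is uniformly bounded and $f(s)\le(1-s)^{-\rho}$. Let $t\to\infty$ and then $\delta\to0$.
\end{proof}

\rotary*
\begin{proof}
Let $H$ be Haar distributed on the closure of $\{O^n:n\in\mathbb Z\}$, independently of the inputs. Since $HO$ has the law of $H$, the sequence $(HO^t\mathbf q_t)$ is stationary. Apply Birkhoff's theorem to a countable dense set of continuous functions on a ball containing its values. This shows that its empirical measures converge weakly almost surely. Applying $H^{-1}$ gives the same for $(O^t\mathbf q_t)$. The keys are treated identically, so~\eqref{eq:emp} holds almost surely. The deterministic case of Theorem~\ref{thm:content} applies to each such outcome.
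\end{proof}

\end{document}
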